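## GRADIENT ALGORITHMS FOR PRINCIPAL COMPONENT ANALYSIS ARE CONJUGATE TO THE POWER METHOD

Claude

*Autonomous unpublished manuscript*

### Abstract

Gradient ascent on the generalised Rayleigh quotient and the generalised power method both compute the dominant $p$-dimensional eigenspace of a symmetric matrix. For $p>1$ they are known to be different iterations. We show that they differ only by a continuous change of coordinates. Let $L$ be the difference between the extreme eigenvalues. When the eigenvalues are distinct, the gradient algorithm with time-step $\alpha$ is topologically conjugate to the power method on the whole Grassmannian if and only if $\alpha L\le1$. This holds for the geodesic, Padé and projected forms of the algorithm. The projected form remains a continuous image of the power method for $\alpha L<2$, and is not one for $\alpha L>2$. The construction extends to varying time-steps and, up to rotations within eigenspaces, to repeated eigenvalues. It identifies the exact basin of attraction as the image of the open Schubert cell.

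### 1. Introduction

The dominant $p$-dimensional eigenspace of a positive definite matrix $N$ can be computed by multiplying a subspace repeatedly by $N$. This is the generalised power method, or subspace iteration. It can also be computed by maximising the generalised Rayleigh quotient $R_N(X)=\operatorname{tr}(X^\top NX)$ over matrices $X$ with $p$ orthonormal columns. A basic question for the dynamical systems approach to linear algebra [9] is how algorithms of the second kind are related to those of the first.

The global dynamics of the power method are known completely. The stable sets of its fixed points are Schubert cells, and for distinct eigenvalues it is a Morse–Smale diffeomorphism of the Grassmannian. See Batterson [4], Ammar and Martin [3], and Shub and Vasquez [17]. The gradient flow of $R_N$ has the same phase portrait, since it multiplies subspaces by $e^{tN}$.

Mahony, Helmke and Moore [13] discretised this flow along geodesics and by a Padé approximation. For $p=1$ they recovered the power method by a choice of time-step. For $p>1$ they showed that, in general, no time-step and no rescaling makes the geodesic algorithm agree with the power method [13, Section 5.3]. They also raised the problem of describing its exact basin of attraction [13, Remark 3.3]. The difficulty is that a gradient step need not preserve the Schubert cells.

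Later work gives convergence rates from suitable initial conditions [1, 2]. General results show that gradient methods with short enough steps avoid strict saddles from almost every initial condition [10]. They do not determine how the stable sets fit together, and chains of saddles can make gradient methods very slow [7]. The results closest to ours are those of Garay [8] and Li [12], who conjugate gradient-like Morse–Smale flows to their discretisations. Those theorems require hyperbolic equilibria and a sufficiently small time-step, with an unspecified threshold that depends on the flow.

Here we find the exact threshold. It is $1/L$, where $L$ is the spread of the spectrum of $N$. This is the standard time-step of gradient ascent, and it does not depend on the dimensions or on the eigenvalue gaps. Up to and including this value, one homeomorphism carries all trajectories of the power method to those of the gradient algorithm. For the projected algorithm a continuous surjection does the same up to the stability limit $2/L$.

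The main new ingredient is an inequality. Regarded as a quadratic form on covectors, the Hessian of $R_N$ is monotone under a finite gradient step, and also under a step of the power method. One algorithm can therefore be deformed into the other without a bifurcation. Monotone quadratic forms were used in stability theory by Lewowicz [11], and the role of covectors goes back to Mañé [14]. Our deformation argument is self-contained, but it is in the spirit of the structural stability theorems of Palis and Smale [15] and Robbin [16], and of their non-invertible counterparts [5].

Section 2 defines the algorithms, states the main theorem and shows that the thresholds are sharp. Section 3 proves the Hessian inequality, and Section 4 constructs the change of coordinates. Section 5 draws the consequences for basins of attraction and for the comparison made in [13].

### 2. Gradient algorithms on the Grassmannian

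We first put three gradient algorithms into a common form. Let $N=N^\top\in\mathbb R^{n\times n}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Positivity is no restriction, since the gradient algorithms are unchanged when a multiple of $I$ is added to $N$. Assume that $1\le p<n$ and
$$L=\lambda_1-\lambda_n>0 .$$
We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$.

Let $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$. The Grassmannian $\mathrm{Gr}$ is the compact connected manifold of projectors $P=XX^\top$. Given $P$, put $J=2P-I$. Call a matrix *even* if it commutes with $J$ and *odd* if it anticommutes with $J$. The tangent space $T_P\mathrm{Gr}$ consists of the odd symmetric matrices.

For a time-step $\alpha\ge0$ put
$$M=\alpha\Big(N-\frac{\lambda_1+\lambda_n}{2}I\Big),\qquad \rho=\|M\|_2=\frac{\alpha L}{2}.$$
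Split $M$ into its even and odd parts,
$$M=J\Sigma+Y,\qquad J\Sigma=\tfrac12(M+JMJ),\qquad Y=\tfrac12(M-JMJ). \tag{1}$$
The matrices $\Sigma$ and $Y$ are symmetric, with spectral norms at most $\rho$. Moreover $YJ=-\alpha[P,N]$, and $YX=\alpha(I-XX^\top)NX$ is $\alpha$ times the gradient used in [13].

For an odd function $\vartheta$ define
$$\Theta=\vartheta(Y),\quad C=\cos\Theta,\quad S=\sin\Theta,\quad U=e^{\Theta J}=C+SJ .$$
Here $C$ is even, $S$ is odd and $U$ is orthogonal. A *gradient step* is $X\mapsto UX$ or, on $\mathrm{Gr}$,
$$F_\alpha(P)=UPU^\top. \tag{2}$$
Throughout, $\vartheta$ is one of the following three functions.

| Algorithm | $\vartheta(y)$ | $UX$ |
|---|---|---|
| geodesic | $y$ | $e^{-\alpha[P,N]}X$ |
| Padé | $2\arctan(y/2)$ | $(I+\frac\alpha2[P,N])^{-1}(I-\frac\alpha2[P,N])X$ |
| projected | $\arctan y$ | the orthonormal polar factor of $X+\alpha(I-XX^\top)NX$ |

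The first two are algorithms (11) and (20) of [13]. The third is the classical block gradient iteration. Call $\alpha>0$ *admissible* if $\alpha L\le1$, or if the algorithm is the projected one and $\alpha L<2$.

Let $K$ be the identity component of the group of orthogonal matrices commuting with $N$. It acts on $\mathrm{Gr}$ by conjugation, and we write $P\sim P'$ for points in the same $K$-orbit. **If the eigenvalues are distinct, then $K$ is trivial and $\sim$ is equality.** The critical points of $R_N$ are the projectors commuting with $N$. They form finitely many $K$-orbits.

Let $T_s(P)$ be the projector onto $N^s(\operatorname{range}P)$. The power method is $T=T_1$. Each trajectory $T^kP$ converges to a critical point, as one sees by writing a basis of $\operatorname{range}P$ in echelon form with respect to $v_1,\dots,v_n$. The maps $T_s$ and $F_\alpha$ are smooth, commute with $K$, and fix every critical point.

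**THEOREM 2.1.** *Let $0<a\le b$ with $b$ admissible, and let $\alpha_k\in[a,b]$, $k\in\mathbb Z$, be any sequence of time-steps. There are continuous maps $h_k$ of $\mathrm{Gr}$ onto itself with the following properties.*

- (i) *For all $k$ and $P$,*
$$F_{\alpha_k}(h_k(P))\sim h_{k+1}(T(P)). \tag{3}$$
- (ii) *Each $h_k$ commutes with $K$, fixes every critical point and is homotopic to the identity. The $h_k$ are Hölder continuous, uniformly in $k$ and in the sequence of time-steps.*
- (iii) *If $bL\le1$, every $h_k$ is a homeomorphism.*
- (iv) *If the time-step is constant, $h_k=h$ does not depend on $k$.*
- (v) *If the eigenvalues are distinct, every two-sided trajectory $P_{k+1}=F_{\alpha_k}(P_k)$ has the form $P_k=h_k(T^kP)$ for exactly one $P$.*

*In particular, for distinct eigenvalues and $0<\alpha L\le1$,*
$$F_\alpha=h\circ T\circ h^{-1}.$$

The proof occupies Sections 3 and 4. Neither threshold can be raised.

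**THEOREM 2.2.** *For any of the three algorithms, let $h$ be a continuous map of $\mathrm{Gr}$ onto itself which commutes with $K$ and satisfies $F_\alpha(h(P))\sim h(T(P))$. Then $\alpha L\le2$. If $h$ is a homeomorphism, then $\alpha L\le1$.*

**PROOF.** The subspaces $\operatorname{sp}\{\cos\psi\,v_1+\sin\psi\,v_n,v_2,\dots,v_p\}$ form an invariant circle, on which $F_\alpha$ acts by
$$f(\psi)=\psi-\vartheta(\rho\sin2\psi).$$
We have $f(0)=0$, $f(\pi/2)=\pi/2$ and $f'(0)=1-\alpha L$.

If $\alpha L>1$, then $f(\psi)=0$ for some $\psi\in(0,\pi/2)$. A critical and a non-critical point then have the same image, so $F_\alpha$ is not injective on $\mathrm{Gr}/K$. Since $T$ is bijective on $\mathrm{Gr}/K$, the map $h$ is not a homeomorphism.

In any case, every trajectory of $F_\alpha$ converges in $\mathrm{Gr}/K$ to the image under $h$ of a critical orbit. The critical orbits are fixed by $F_\alpha$, so they are among these images, and by counting they are all of them. Thus every trajectory approaches the critical set. If $\alpha L>2$, however, then $f(\psi)=-\psi$ for some $\psi\in(0,\pi/2)$. Since $f$ is odd, this gives a non-critical cycle of period two, a contradiction. ∎

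### 3. Monotonicity of the Hessian

This section concerns the quadratic form
$$Q_P(\eta)=-\operatorname{tr}(NJ\eta^2),\qquad \eta\in T_P\mathrm{Gr}, \tag{4}$$
which is half the Hessian of $P\mapsto\operatorname{tr}(NP)$. It is $K$-invariant and in general indefinite. We identify covectors with tangent vectors, and a star denotes an adjoint.

Let $y_i$ be the eigenvalues of $Y$, and put $\theta_i=\vartheta(y_i)$. Define three self-adjoint operators on symmetric matrices by
$$\mathcal B\xi=\Sigma\xi+\xi\Sigma,\qquad \mathcal C\xi=C\xi C+S\xi S,\qquad (\mathcal M\xi)_{ij}=m_{ij}\xi_{ij},\quad m_{ij}=\frac{\sin(\theta_i-\theta_j)}{y_i-y_j}.$$
Entries are taken in an orthonormal eigenbasis of $Y$, and $m_{ij}=\vartheta'(y_i)$ when $y_i=y_j$. In this basis $\mathcal C$ multiplies entries by $\cos(\theta_i-\theta_j)$. Since $\operatorname{tr}(J\eta^2)=0$ and odd matrices have zero trace,
$$2\alpha Q_P(\eta)=-2\operatorname{tr}(\Sigma\eta^2)=-\langle\mathcal B\eta,\eta\rangle . \tag{5}$$

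**LEMMA 3.1.** *The operators $\mathcal B,\mathcal C,\mathcal M$ preserve $T_P\mathrm{Gr}$, and*
$$U^\top\big(DF_\alpha(P)\xi\big)U=\mathcal C\xi-\mathcal M\mathcal B\xi .$$

**PROOF.** Give $Y$ an odd symmetric variation $\dot Y$. The divided difference formula for the derivative of a matrix function gives $C\dot S-S\dot C=\mathcal M\dot Y$. The left side is odd, so $\mathcal M$ preserves $T_P\mathrm{Gr}$. For $\mathcal B$ and $\mathcal C$ this is clear.

Let $V=e^{\varepsilon\xi J}$. The curve $VPV^\top$ has velocity $\xi$ at $\varepsilon=0$, and
$$F_\alpha(VPV^\top)=VU_\varepsilon PU_\varepsilon^\top V^\top,$$
where $U_\varepsilon$ is formed at $P$ from $V^\top MV$ in place of $M$. The odd part of $V^\top MV$ has derivative $\dot Y=[J\Sigma,\xi J]=-\mathcal B\xi$.

The left side of the asserted formula is therefore $[Z,P]$, with $Z=U^\top\xi JU+U^\top\dot U$. This commutator equals the odd part of $Z$ multiplied on the right by $J$. Using $U^\top=C-SJ$, that odd part is $(C\xi C+S\xi S+C\dot S-S\dot C)J$. ∎

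**THEOREM 3.2.** *Let $\alpha$ be admissible, $P_+=F_\alpha(P)$ and $\eta_+\in T_{P_+}\mathrm{Gr}$. Then*
$$Q_P\big(DF_\alpha(P)^*\eta_+\big)\ \ge\ Q_{P_+}(\eta_+). \tag{6}$$
*Equality is possible only if $\eta_+$ is tangent to the $K$-orbit of $P_+$.*

**PROOF.** Put
$$\eta=U^\top\eta_+U,\quad u=\mathcal C\eta,\quad \zeta=\mathcal M\eta,\quad z=\mathcal B\zeta,\quad w=S\eta C,\quad W=S\eta S .$$
By Lemma 3.1, $DF_\alpha(P)^*\eta_+=u-z$. Expanding $U^\top MU$ shows that its even part is $J\Sigma_+$, where
$$\Sigma_+=C\Sigma C-S\Sigma S+2YCS .$$
Let $\Delta$ be $2\alpha$ times the left side of (6) minus $2\alpha$ times the right side. By (5),
$$\Delta=2\operatorname{tr}(\Sigma_+\eta^2)-\langle\mathcal B(u-z),u-z\rangle .$$
From $C^2+S^2=I$ and $CS=SC$ we obtain
$$C\eta^2C=(C\eta C)^2+w^\top w,\qquad S\eta^2S=ww^\top+W^2,$$
$$u^2=(C\eta C)^2+W^2+w^2+(w^\top)^2 .$$
In particular $\|S\eta\|^2=\|w\|^2+\|W\|^2$. Substitution gives
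$$\Delta=4\operatorname{tr}(YCS\eta^2)+2\operatorname{tr}\big(\Sigma(Z_0-2W^2)\big)+2\langle\mathcal Bu,z\rangle-\langle\mathcal Bz,z\rangle, \tag{7}$$
where $Z_0=w^\top w-ww^\top-w^2-(w^\top)^2$.

*Case 1: any of the algorithms, with $\rho\le\frac12$.* Here $\|\Sigma\|_2\le\frac12$, the operator $\mathcal B$ has norm at most one, and $|\theta_i|\le|y_i|\le\frac12$. Since $y_i\cot\theta_i\ge\frac12\cot\frac12>0.9$, the first term of (7) is at least $3.6\|S\eta\|^2$.

Let $w_s$ and $w_a$ be the symmetric and skew parts of $w$. Then $Z_0=-2(w_sw^\top+w_aw)$, so the trace norm of $Z_0$ is at most
$$2(\|w_s\|+\|w_a\|)\|w\|\le2\sqrt2\,\|w\|^2 .$$
The second term of (7) is thus at least $-2\sqrt2\|w\|^2-2\|W\|^2\ge-2\sqrt2\|S\eta\|^2$.

The last two terms together are at least
$$2\langle\mathcal Bu,z\rangle-\|z\|^2=\|\mathcal Bu\|^2-\|\mathcal B(u-\zeta)\|^2\ge\|\mathcal Bu\|^2-\|u-\zeta\|^2 .$$
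Put $\phi=\theta_i-\theta_j$, so that $(u-\zeta)_{ij}=(\cos\phi-m_{ij})\eta_{ij}$. For the geodesic, Padé and projected algorithms respectively, $\cos\phi-m_{ij}$ equals
$$\cos\phi-\frac{\sin\phi}{\phi},\qquad \tfrac14(2-\cos\theta_i-\cos\theta_j)-\tfrac34(1-\cos\phi),\qquad \sin\theta_i\sin\theta_j .$$
The first has modulus at most $\phi^2/3$. The second is a difference of two non-negative numbers, bounded by $(\theta_i^2+\theta_j^2)/8$ and $3\phi^2/8$. Hence all three have modulus at most $\frac34(\theta_i^2+\theta_j^2)$. As $\theta_i^2+\theta_j^2\le\frac12$,
$$\|u-\zeta\|^2\le\tfrac9{32}\sum_{i,j}(\theta_i^2+\theta_j^2)\eta_{ij}^2=\tfrac9{16}\|\Theta\eta\|^2\le0.62\,\|S\eta\|^2 .$$
Adding the estimates gives
$$\Delta\ge\|\mathcal Bu\|^2+\tfrac1{10}\|S\eta\|^2. \tag{8}$$

*Case 2: the projected algorithm, with $\rho<1$.* Now $S=YC$ and $m_{ij}=\cos\theta_i\cos\theta_j$. Therefore
$$\zeta=C\eta C,\qquad w=Y\zeta,\qquad W=Y\zeta Y=Yw^\top,\qquad u=\zeta+W .$$
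The first term of (7) is $4\|w\|^2+4\|W\|^2$. Also $w^2+(w^\top)^2=W\zeta+\zeta W$, whose inner product with $\Sigma$ is $\langle z,W\rangle$. With $v=W-z$, equation (7) becomes
$$\begin{aligned}\Delta={}&2\operatorname{tr}\big(w^\top(I-\Sigma)w\big)+2\operatorname{tr}\big(w(I+\Sigma)w^\top\big)+4\|W\|^2-\langle\mathcal BW,W\rangle\\&+2\operatorname{tr}\big(v(I-\Sigma)v\big)-2\langle v,W\rangle .\end{aligned} \tag{9}$$
To control the last term, put $Z_1=v-\frac12w^\top J$. Since $v$ is odd and $w$ is even,
$$\operatorname{tr}\big(v(I-\Sigma)v\big)-\langle v,W\rangle+\tfrac14\operatorname{tr}\big(w(I+\Sigma)w^\top\big)=\|Z_1\|^2+\operatorname{tr}(Z_1^\top MZ_1J).$$
The right side is at least $(1-\rho)\|Z_1\|^2\ge(1-\rho)\|v\|^2$. Inserting this in (9) gives
$$\Delta\ge(1-\rho)\big(2\|v\|^2+\tfrac72\|w\|^2\big)+2\|W\|^2. \tag{10}$$

*Equality.* If $\Delta=0$, either (8) or (10) gives $S\eta=0$. Then $Y\eta=\eta Y=0$ and $u=\zeta=\eta$, and the same estimates give $\mathcal B\eta=0$. The last equation says that $\eta$ commutes with $J\Sigma$. The skew matrix $\omega=\eta J$ therefore commutes with $J\Sigma$ and satisfies $Y\omega=\omega Y=0$. It follows that $\omega$ commutes with $N$ and with $U$. Since $\eta=[\omega,P]$, we get $\eta_+=[\omega,P_+]$, which is tangent to the $K$-orbit. ∎

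The same form is monotone for the power method.

**LEMMA 3.3.** *For every $s>0$, the conclusions of Theorem 3.2 hold with $T_s$ in place of $F_\alpha$.*

**PROOF.** For $\eta\in T_P\mathrm{Gr}$ put $\hat\eta=(I-P)\eta P$. In the basis $v_1,\dots,v_n$,
$$Q_P(\eta)=\operatorname{tr}\big(N(\hat\eta\hat\eta^\top-\hat\eta^\top\hat\eta)\big)=\sum_{i,j}(\lambda_i-\lambda_j)\hat\eta_{ij}^2 .$$
For any matrix $A$, the velocity of the curve $e^{\varepsilon A}(\operatorname{range}P)$ has inner product $2\langle\hat\eta,A\rangle$ with $\eta$. The map $T_s$ sends this curve to the one generated by $N^sAN^{-s}$. Hence $\eta_-=DT_s(P)^*\eta_+$ satisfies $\hat\eta_-=N^s\hat\eta_+N^{-s}$, and
$$Q_P(\eta_-)-Q_{P_+}(\eta_+)=\sum_{i,j}(\lambda_i-\lambda_j)\big((\lambda_i/\lambda_j)^{2s}-1\big)(\hat\eta_+)_{ij}^2\ge0 .$$
Equality forces $\hat\eta_+$ to commute with $N$. Then so does the skew matrix $\omega=\hat\eta_+-\hat\eta_+^\top$, and $\eta_+=[\omega,P_+]$. ∎

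### 4. Construction of the conjugacy

We show that a gradient step is invertible when $\alpha L\le1$. We then deform the power method into the gradient algorithm, carrying all trajectories along at once.

**4.1. Invertibility of a gradient step** The argument below includes the endpoint $\alpha L=1$, where the derivative of $F_\alpha$ is singular at some points.

**LEMMA 4.1.** *If $\alpha L\le1$, then $F_\alpha$ is a homeomorphism of $\mathrm{Gr}$.*

**PROOF.** Taking even parts in $M^2\preceq\rho^2I$ gives $\Sigma^2+Y^2\preceq\rho^2I$. Since the square root is operator monotone,
$$\Sigma\preceq(\rho^2I-Y^2)^{1/2}. \tag{11}$$
For $|y|\le\frac12$ we have $\frac12-(\frac14-y^2)^{1/2}\ge y^2+y^4\ge y\tan\vartheta(y)$. Thus the even matrix
$$\Gamma=\tfrac12I-\Sigma-Y\tan\Theta$$
is positive semi-definite.

Define $\chi$ on $(-1,1)$ by
$$\chi(\sin\theta)=\frac{\vartheta^{-1}(\theta)}{\cos\theta}-\sin\theta,\qquad|\theta|<\pi/2 .$$
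For each algorithm $\chi$ is a non-zero odd power series with non-negative coefficients. It is therefore strictly increasing.

Put $P_+=F_\alpha(P)$ and $E=P_+-P$. Then $E=SC-S^2J$ and $E^2=S^2$, so $E+\chi(E)=Y-(Y\tan\Theta)J$. Together with (1) this gives
$$J\Gamma=\chi(E)+P_+-M-\tfrac12I. \tag{12}$$

Suppose also that $F_\alpha(P')=P_+$, and mark the corresponding matrices by primes. Since $JJ'$ is orthogonal and $\Gamma\succeq0$, we have $\langle J\Gamma,J-J'\rangle\ge0$. Likewise $\langle J'\Gamma',J'-J\rangle\ge0$. Add these inequalities, and use (12) and $J-J'=-2(E-E')$. The result is
$$\langle\chi(E)-\chi(E'),E-E'\rangle\le0 .$$
If $(e_i,x_i)$ and $(e_j',x_j')$ are orthonormal systems of eigenpairs of $E$ and $E'$, the left side equals
$$\sum_{i,j}\big(\chi(e_i)-\chi(e_j')\big)(e_i-e_j')(x_i^\top x_j')^2 .$$
This is positive unless $E=E'$. Hence $P=P'$. Finally, a continuous injection of a compact connected manifold without boundary into itself is a homeomorphism, by invariance of domain. ∎

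**4.2. Deformation of trajectories** Assume the hypotheses of Theorem 2.1. All constants below may depend on $N,p,a,b$, but not on $k$ or on the sequence of time-steps. For $s\in[0,1]$ and $(P,g)\in\mathcal W=\mathrm{Gr}\times K$, put
$$\Psi_k(s,P,g)=g\,T_{1-s}\big(F_{s\alpha_k}(P)\big)\,g^\top .$$
Let $\mathcal O_s$ be the set of sequences $x=(x_k)_{k\in\mathbb Z}$, with $x_k=(P_k,g_k)\in\mathcal W$, that satisfy
$$P_{k+1}=\Psi_k(s,x_k)\quad\text{for all }k .$$
For distinct eigenvalues, $\mathcal O_0$ and $\mathcal O_1$ are the sets of two-sided trajectories of the power method and of the gradient algorithm. In general the group $K^{\mathbb Z}$ acts on each $\mathcal O_s$ by
$$(\gamma\cdot x)_k=(\gamma_kP_k\gamma_k^\top,\ \gamma_{k+1}g_k\gamma_k^\top). \tag{13}$$
For $0<\beta\le1$ write $|x|_\beta=\sup_k\beta^{|k|}\|x_k\|$.

**LEMMA 4.2.** *There are a constant $\beta<1$ and bijections $\Lambda_s:\mathcal O_0\to\mathcal O_s$, with $\Lambda_0$ the identity, that have the following properties.*

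- (i) *The map $(s,x)\mapsto\Lambda_sx$ is uniformly Lipschitz for $|\cdot|_\beta$.*
- (ii) *$\Lambda_s$ commutes with (13), and with simultaneous shifts of $x$ and the time-steps.*
- (iii) *$\Lambda_s$ fixes the constant sequence $(P,I)$ whenever $P$ is critical.*

**PROOF.** *A uniform estimate.* Let $P_+=\Psi_k(s,P,g)$ and $\eta\in T_{P_+}\mathrm{Gr}$. We claim that, for some constant $\kappa>0$,
$$Q_P\big((D_P\Psi_k)^*\eta\big)-Q_{P_+}(\eta)+\|(D_g\Psi_k)^*\eta\|^2\ge\kappa\|\eta\|^2. \tag{14}$$
By Theorem 3.2 and Lemma 3.3, the difference of the two values of $Q$ is non-negative. It can vanish only when $\eta$ is tangent to the $K$-orbit. This follows from Lemma 3.3 if $s<1$, and from Theorem 3.2 if $s=1$. The tangent space of the orbit is the range of $D_g\Psi_k$, on which $(D_g\Psi_k)^*$ is injective. So the left side of (14) is positive for $\eta\ne0$. The claim follows because $(s,\alpha_k,P,g)$ ranges over a compact set.

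Regard $\mathcal W$ as a submanifold of a Euclidean space of pairs of matrices. For an arbitrary $x\in\mathcal W^{\mathbb Z}$, let $\pi_k$ be the orthogonal projection onto $T_{P_k}\mathrm{Gr}$. On sequences of tangent vectors $\nu_k=(\xi_k,\omega_k)\in T_{x_k}\mathcal W$ define
$$(\mathcal L\nu)_k=\xi_k-\pi_kD_x\Psi_{k-1}(s,x_{k-1})\nu_{k-1},$$
and extend $\mathcal L$ by zero on normal vectors. Put
$$\mathcal A=\mathcal L\mathcal L^*+(I-\pi),\qquad \pi=\operatorname{diag}(\pi_k).$$
This is a block tridiagonal operator on a fixed $\ell^2$ space, and it commutes with $\pi$. The blocks of $\mathcal L$ and $\mathcal A$ in row $k$ are uniformly bounded, uniformly Lipschitz functions of $s$ and of the $x_j$ with $|j-k|\le2$.

Suppose that $x\in\mathcal O_s$ and $\eta=\pi\eta\in\ell^2$. Then $(\mathcal L^*\eta)_k=(r_k,-r_k')$, where
$$r_k=\eta_k-(D_P\Psi_k)^*\eta_{k+1},\qquad r_k'=(D_g\Psi_k)^*\eta_{k+1}.$$
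By (14),
$$\kappa\|\eta_{k+1}\|^2\le Q_{P_k}(\eta_k-r_k)-Q_{P_{k+1}}(\eta_{k+1})+\|r_k'\|^2 .$$
Sum over $k$. The terms $Q_{P_k}(\eta_k)$ cancel. With $\ell^2$ norms and a bound $c_0$ for the norms of the forms $Q_P$, what remains is
$$\kappa\|\eta\|^2\le c_0\big(2\|\eta\|\|r\|+\|r\|^2\big)+\|r'\|^2 .$$
Consequently $\mathcal A\succeq2cI$ on every $\mathcal O_s$, for a constant $c>0$.

*A vector field on sequences.* Let $\mathcal U$ be the set of $(s,x)\in[0,1]\times\mathcal W^{\mathbb Z}$ at which $\mathcal A\succeq cI$. In the supremum metric, it contains a ball of fixed radius about each $(s,x)$ with $x\in\mathcal O_s$.

Choose $c'>c$ with $\mathcal A\preceq c'I$ everywhere, and put $q=1-c/c'$. On $\mathcal U$,
$$\mathcal A^{-1}=\frac1{c'}\sum_{j\ge0}(I-\mathcal A/c')^j .$$
Since $\mathcal A$ is tridiagonal, block $(k,l)$ of $\mathcal A^{-1}$ has norm at most $q^{|k-l|}/c$ (compare [6]). Thus $\mathcal A^{-1}$ acts on bounded sequences, and is uniformly bounded for $|\cdot|_\beta$ whenever $q<\beta\le1$. Fix one $\beta\in(q,1)$.

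On $\mathcal U$ define
$$\mathcal V(s,x)=\mathcal L^*\mathcal A^{-1}d,\qquad d_k=\pi_k\,\partial_s\Psi_{k-1}(s,x_{k-1}).$$
This is a uniformly bounded sequence of tangent vectors, and $\mathcal L\mathcal V=d$. At two points of $\mathcal U$,
$$\mathcal A^{-1}d-\tilde{\mathcal A}^{-1}\tilde d=\mathcal A^{-1}\big(d-\tilde d+(\tilde{\mathcal A}-\mathcal A)\tilde{\mathcal A}^{-1}\tilde d\,\big).$$
The sequence $\tilde{\mathcal A}^{-1}\tilde d$ is uniformly bounded, and each block depends only on nearby coordinates. Hence $\mathcal V$ is uniformly Lipschitz on $\mathcal U$, for both $|\cdot|_1$ and $|\cdot|_\beta$.

*Integration.* Consider
$$\frac{dx}{ds}=\mathcal V(s,x). \tag{15}$$
Use the exponential chart of $\mathcal W$ in each coordinate. Picard's theorem in $\ell^\infty$ then gives a unique local solution through any point of any $\mathcal O_{s_0}$, with a uniform time of existence.

Along this solution put $e_k=P_k-\Psi_{k-1}(s,x_{k-1})$. The identity $\mathcal L\mathcal V=d$ says that $\pi_k\dot e_k=0$. Therefore
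$$\dot e_k=-(I-\pi_k)\frac{d}{ds}\Psi_{k-1}(s,x_{k-1}).$$
The derivative on the right is bounded and is tangent to $\mathrm{Gr}$ at $P_k-e_k$. So $\|\dot e_k\|\le\mathrm{const}\,\|e_k\|$, and $e_k$ remains zero. The solution stays in $\mathcal O_s$, and hence extends in both directions to all of $[0,1]$.

Let $\Lambda_s$ be the solution map from time $0$ to time $s$. It is bijective because (15) can be solved backwards. Gronwall's inequality gives (i). The transformations in (ii) are linear isometries which preserve the construction of $\mathcal V$, so (ii) follows from uniqueness. At the sequences in (iii) we have $d=0$, and so $\mathcal V=0$. ∎

**PROOF OF THEOREM 2.1.** For $P\in\mathrm{Gr}$ let $\iota P=(T^kP,I)_{k\in\mathbb Z}\in\mathcal O_0$. Since $T$ is bijective, we may define $h_k$ by
$$(\Lambda_1\iota P)_k=\big(h_k(T^kP),\,g_k\big).$$
The fact that $\Lambda_1\iota P\in\mathcal O_1$ gives (i). By Lemma 4.2(ii), $h_k$ is the map $h_0$ belonging to the shifted sequence of time-steps. This proves (iv), and reduces (ii) and (iii) to the case $k=0$. If $K$ is trivial, then $\iota$ is a bijection onto $\mathcal O_0$, which gives (v).

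By Lemma 4.2, $h_0$ commutes with $K$ and fixes the critical points. Let $\ell\ge1/\beta$ be a Lipschitz constant for $T$ and $T^{-1}$, and define $\sigma\in(0,1]$ by $\beta\ell^\sigma=1$. Then
$$|\iota P-\iota P'|_\beta\le\sup_k\beta^{|k|}\min\big(\operatorname{diam}\mathrm{Gr},\ \ell^{|k|}\|P-P'\|\big)\le\mathrm{const}\,\|P-P'\|^\sigma .$$
So $h_0$ is uniformly Hölder continuous. Replacing $\Lambda_1$ by $\Lambda_s$ gives a homotopy to the identity. Thus $h_0$ has degree one modulo two and is onto.

Finally let $bL\le1$ and $h_0(P)=h_0(P')$. Any element of $\mathcal O_1$ can be transformed by (13), with $\gamma_0=I$, into one with every $g_k=I$: take $\gamma_{k+1}=\gamma_kg_k^\top$. By Lemma 4.1, such an element is determined by $P_0$. Hence $\Lambda_1\iota P'=\gamma\cdot\Lambda_1\iota P$ for some $\gamma$ with $\gamma_0=I$. Applying $\Lambda_1^{-1}$ gives $\iota P'=\gamma\cdot\iota P$, and so $P'=P$. The map $h_0$ is a continuous bijection of a compact manifold, which proves (iii). ∎

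### 5. Comparison with the power method

Theorem 2.1 transfers the classical phase portrait of the power method to the gradient algorithms. We recall that portrait first [3, 4, 17].

If $\lambda_p>\lambda_{p+1}$, the basin of the dominant eigenspace under $T$ is the open Schubert cell
$$\mathcal S=\{XX^\top\mid\det([v_1,\dots,v_p]^\top X)\ne0\}\cong\mathbb R^{p(n-p)} .$$
For distinct eigenvalues, the critical points $P_{\mathbf i}$ are the projectors onto $\operatorname{sp}\{v_{i_1},\dots,v_{i_p}\}$, where $i_1<\dots<i_p$. The stable set of $P_{\mathbf i}$ is a Schubert cell $\mathcal S_{\mathbf i}$ of codimension $\sum_r(i_r-r)$. Write $\mathbf j\ge\mathbf i$ if $j_r\ge i_r$ for all $r$. The closure of $\mathcal S_{\mathbf i}$ is $\bigcup_{\mathbf j\ge\mathbf i}\mathcal S_{\mathbf j}$. A two-sided trajectory runs from $P_{\mathbf j}$ to $P_{\mathbf i}$ exactly when $\mathbf j\ge\mathbf i$.

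**5.1. Basins of attraction** Trajectories are now started at $k=0$. A one-sided sequence of time-steps may be extended arbitrarily within $[a,b]$.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 2.1, the following hold.*

- (i) *The gradient trajectory from $h_0(P)$ approaches the critical $K$-orbit containing $\lim T^kP$.*
- (ii) *If $\lambda_p>\lambda_{p+1}$, the basin of the dominant eigenspace is exactly $h_0(\mathcal S)$. It is open, dense and connected. If $bL\le1$, it is homeomorphic to $\mathbb R^{p(n-p)}$, and its complement is homeomorphic to the hypersurface $\mathrm{Gr}\setminus\mathcal S$.*
- (iii) *For distinct eigenvalues, the stable set of $P_{\mathbf i}$ is $h_0(\mathcal S_{\mathbf i})$. Its closure is the union of the stable sets of the $P_{\mathbf j}$ with $\mathbf j\ge\mathbf i$. A two-sided gradient trajectory runs from $P_{\mathbf j}$ to $P_{\mathbf i}$ if and only if $\mathbf j\ge\mathbf i$.*

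**PROOF.** By (3), the $k$-th iterate of $h_0(P)$ lies in the $K$-orbit of $h_k(T^kP)$. The $h_k$ are equicontinuous and fix $\lim T^kP$. This proves (i).

Since $h_0$ is onto, (i) shows that it maps the partition into stable sets of $T$ onto the corresponding partition for the gradient algorithm. A continuous map of a compact manifold sends the closure of a set onto the closure of its image. These facts give (ii) and the first two claims of (iii). The last claim follows from Theorem 2.1(v), applying equicontinuity as $k\to\pm\infty$. ∎

REMARK 5.2. The Schubert cells themselves need not be invariant. Take $n=4$, $p=2$ and $N$ diagonal with distinct eigenvalues. Let $X$ have columns $\frac12(1,1,1,-1)^\top$ and $\frac1{\sqrt2}(0,0,1,1)^\top$. The upper $2\times2$ block of $X$ is singular. That of $X+\alpha(I-XX^\top)NX$ has determinant
$$-\frac{\alpha^2(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)}{8\sqrt2}\ne0 .$$

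REMARK 5.3. For a state-dependent time-step, it was conjectured in [13] that the basin omits only the other critical points. This cannot hold in general, since every step preserves the condition $v_1^\top X=0$. For prescribed time-steps in $[a,1/L]$, Corollary 5.1 shows that the omitted set is a copy of the whole Schubert hypersurface. Theorem 2.1 also applies to each trajectory of a state-dependent rule whose steps stay in $[a,b]$. The $h_k$ then depend on the trajectory, so we obtain no description of the basin for such a rule.

**5.2. The generalised power method on frames** The comparison in [13, Section 5.3] is with iterations $X\mapsto NXG$, where $G$ is a $p\times p$ rescaling. Its negative conclusion is reversed once a change of coordinates is allowed.

**COROLLARY 5.4.** *Let the eigenvalues be distinct and $0<\alpha L\le1$. There are an $O(p)$-equivariant homeomorphism $H$ of $\mathrm{St}(p,n)$ and a continuous map $G:\mathrm{St}(p,n)\to\mathbb R^{p\times p}$ with the following property. For every trajectory $X_k$ of the gradient algorithm, $Z_k=H^{-1}(X_k)$ satisfies*
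$$Z_{k+1}=NZ_k\,G(Z_k).$$

**PROOF.** The map $h$ is homotopic to the identity. By the covering homotopy theorem for the principal bundle $\mathrm{St}(p,n)\to\mathrm{Gr}$, it lifts to a bundle map $H$. This is a homeomorphism because $h$ is. By Theorem 2.1, $Z_{k+1}$ and $NZ_k$ span the same subspace. Take $G(Z_k)=Z_k^\top N^{-1}Z_{k+1}$, which depends continuously on $Z_k$. ∎

**5.3. Smoothness** The Hessian inequality also gives transversality, which topological conjugacy alone does not imply.

**COROLLARY 5.5.** *For distinct eigenvalues and $0<\alpha L<1$, the map $F_\alpha$ is a Morse–Smale diffeomorphism.*

**PROOF.** The operator $\mathcal M^{-1}\mathcal C$ multiplies entries by $(y_i-y_j)\cot\phi$, where $\phi=\theta_i-\theta_j$. This factor is at least $\cos\phi\ge1-y_i^2-y_j^2$. By (11), $\Sigma\preceq\rho I-Y^2$. Hence $\mathcal M^{-1}\mathcal C-\mathcal B\succeq(1-2\rho)I$, and Lemmas 3.1 and 4.1 show that $F_\alpha$ is a diffeomorphism.

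By conjugacy, its non-wandering set consists of the critical points. These are hyperbolic, since their multipliers have the form $1+\alpha(\lambda_i-\lambda_j)$ with $i\ne j$.

Suppose a covector annihilates the tangent spaces of both the stable and the unstable manifold through some point. Transport it by $\eta_k=DF_\alpha^*\eta_{k+1}$. Then $\eta_k\to0$ as $k\to\pm\infty$. Unless the covector is zero, Theorem 3.2 makes $Q(\eta_k)$ strictly decreasing, which is impossible. So the two manifolds are transverse. ∎

REMARK 5.6. In the setting of Corollary 5.5, no conjugacy is a $C^1$ diffeomorphism. For $T$, the smallest multiplier at the maximum of $R_N$ and the largest multiplier at the minimum are $\lambda_n/\lambda_1$ and $\lambda_1/\lambda_n$, with product one. For $F_\alpha$ they are $1-\alpha L$ and $1+\alpha L$.

REMARK 5.7. We have not decided whether the geodesic and Padé algorithms are continuous images of the power method throughout $1<\alpha L\le2$, or whether the projected algorithm is one at $\alpha L=2$. For repeated eigenvalues, we do not know whether $\sim$ can be replaced by equality in (3).
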